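# The Exact Approximability of Survivable Multicommodity Flow over All Paths in Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A survivable flow sends each unit of traffic on a primary path and reserves an arc-disjoint secondary path for it. Secondary paths share capacity when no single arc failure can activate them together. Todimala and Ramamurthy studied such flows over given lists of path pairs. We ask how close a polynomial-time algorithm can come to the optimum when it must choose the lists itself. For directed networks in which primary capacity is not reused after a failure, we give the exact answer. Unless P = NP, the best ratio is 4/3 for one commodity and $k$ for $k\ge2$ commodities. This holds for the maximum, concurrent and budgeted concurrent flow problems. The ratio 4/3 comes from a structural theorem: the capacity reserved by any single-commodity survivable flow can carry three quarters of its value by 1:N protection on disjoint paths.**

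**For one commodity and $f$ simultaneous failures, with $f+1$ disjoint paths for each unit of traffic, the best ratio is exactly $(f+1)^2/(2f+1)$ when no arc may carry more than a $1/(f+1)$ fraction of the primary flow. Without this requirement, and for $f\ge2$, it lies between $(f+1)^2/(2f+1)$ and $f$.**

Keywords: Survivable Flow, Shared Path Protection, Multiroute Flow, Approximation Algorithms, Hardness of Approximation.

## I. Introduction

Shared path protection lets connections with disjoint primary paths use the same spare capacity. Todimala and Ramamurthy [1] formulated three fractional problems for it: *survivable maximum multicommodity flow* (SMMF), *survivable maximum concurrent flow* (SMCF), and the latter with a cost budget (MC-SMCF). Their input includes candidate path pairs for each commodity and, on each arc, a partition of the pairs into groups that may share. Their guarantees are stated relative to the optimum for these lists and groups. They remark, without a proof or a ratio, that the problems are hard to approximate when all paths are allowed.

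Once the lists and groups are fixed, what remains is an explicit linear program. Any unavoidable loss is therefore incurred in choosing them, and we ask how large that loss is. The question already arises for the survivable flow between a single pair of nodes, the first object defined in [1].

The closest earlier work is by Żotkiewicz, Pióro and Tomaszewski [2]. They prove NP-hardness and hardness of approximation for failure-independent path restoration in directed networks, partly by reductions from the two disjoint paths problem. We reduce from the same problem. We have not been able to compare their constants with ours, so our lower bounds for one failure may overlap with theirs. The authors of [3] and [4] study the hardness of the associated column generation problems. Approximation algorithms for other recovery models, which reroute at the failed link, appear in [5] and [6].

Our algorithm is assembled from known parts. Flows that decompose into systems of disjoint paths are the multiroute flows of [7], [8]. The problem of maximizing a flow's value minus its largest arc load is solved in [9]. Its extension to $f$ failures is used in [10], [11] to approximate robust flow and interdiction values, with factors that include $f$ and $f+1$. Reservations on disjoint paths are studied in [12], and sharing within a single demand in [13].

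For one commodity with shared path protection, the best earlier guarantee we know comes from giving up sharing. By the multiroute max-flow min-cut theorem [7], this loses a factor of at most 2, or $f+1$ for $f$ failures. Our contribution is to improve these guarantees and to obtain upper and lower bounds that meet. Table I lists the results.

**Table I.** Best polynomial-time ratios in directed networks, unless P = NP. Primary capacity is never reused.

| Failures | Setting | Best ratio |
|---|---|---|
| 1 | one commodity | $4/3$ |
| 1 | at most $k$ commodities, $k\ge2$ | $k$ |
| 1 | at most $k$ commodities, at most $k_1$ pairs per group | $\min\{k_1,\max\{k,4/3\}\}$ |
| 1 | any $k$, sharing only within a commodity | $4/3$ |
| 1 | one commodity, integer capacities and weights | $2$ |
| $f$ | one commodity, at most $1/(f+1)$ of the primary flow on any arc | $(f+1)^2/(2f+1)$ |
| $f\ge2$ | one commodity | between $(f+1)^2/(2f+1)$ and $f$ |

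Section II defines the problems and Section III develops the tools. Sections IV and V treat SMMF with one and with several commodities. Section VI treats SMCF and MC-SMCF. Sections VII and VIII cover multiple failures and integrality, and Section IX concludes.

## II. Survivable Flow Problems over All Paths

### A. Survivable Flow

Let $G=(V,E)$ be a directed multigraph with $m$ arcs, rational capacities $c\ge0$, and at most $k$ commodities $(s_i,t_i)$ with $s_i\ne t_i$. Paths are simple, and *disjoint* means arc-disjoint unless stated otherwise. For a vector $x$ on $E$ we write $x(D)=\sum_{e\in D}x(e)$.

A *pair* of commodity $i$ is $P=(p,q)$, where the primary $p$ and the secondary $q$ are disjoint $s_i$–$t_i$ paths. A *survivable flow* is a finite list of pairs, possibly with repetitions, with weights $w(P)>0$. The *value* $v_i$ is the total weight of the pairs of commodity $i$. The *primary load* $x_i(e)$ is the weight of those whose primary contains $e$. Put $x=\sum_i x_i$.

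### B. Shared Protection

We consider two rules for the spare capacity $y(e)$.

The *grouped rule* is that of [1]. The pairs whose secondary contains $e$ are partitioned into groups, each with pairwise disjoint primaries, and
$$y(e)=\sum_{\text{groups }\mathcal Q\text{ on }e}\ \max_{P\in\mathcal Q}w(P).$$
Here the partitions are part of the solution. Groups may be limited to $k_1\in\{1,2,\dots,\infty\}$ pairs. The default is $k_1=\infty$, and $k_1=1$ is dedicated protection.

The *pooled rule* reserves only what the worst failure needs:
$$y(e)=\max_{a\in E}\ \sum_{P=(p,q):\ a\in p,\ e\in q}w(P).$$
Under this rule we put $k_1=\infty$.

A flow *uses* $u=x+y$ and is *feasible* if $u\le c$. An arc lies on the primary of at most one member of a group, so the pooled reservation never exceeds the grouped one.

For example, join $s$ to $o$ by two arcs $d_0,d_1$ of capacity 2, and join $o$ to $t$ by three arcs $g_0,g_1,h$ of capacity 1. The pairs $(d_0g_0,\,d_1h)$ and $(d_1g_1,\,d_0h)$, each of weight 1, share $h$. They form a feasible flow of value 2.

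### C. The Three Problems

SMMF maximizes $\sum_i v_i$ over feasible flows. Given demands $d(i)$, SMCF maximizes $\lambda$ subject to $v_i\ge\lambda d(i)$ for all $i$. MC-SMCF adds the constraint $\sum_e\ell(e)u(e)\le B$, for given costs $\ell\ge0$ and budget $B$.

We write OPT for the supremum of the objective. An algorithm has *ratio* $\rho$ if it always returns a feasible solution of objective at least $\mathrm{OPT}/\rho$.

## III. Approximation Technique

### A. Bundles

A *bundle* is a set of pairwise disjoint $s$–$t$ paths. In 1:N protection, one path of a bundle is the secondary for all the others. The next lemma is a form of the multiroute decomposition of [7], [8]. We include a proof because we need its last assertion.

*Lemma 1:* Let $z$ be an $s$–$t$ flow of value $\varphi$, and let $\theta>0$ satisfy $z(e)\le\theta$ for all $e$. There are at most $m+2$ bundles $\mathcal B_l$, with weights $\mu_l>0$, such that:

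1. each has $\lfloor\varphi/\theta\rfloor$ or $\lceil\varphi/\theta\rceil$ paths;
2. $\sum_l\mu_l=\theta$ and $\sum_l\mu_l|\mathcal B_l|=\varphi$;
3. the bundles using any arc $e$ have total weight at most $z(e)$.

For rational data they can be found in polynomial time. If $z$ and $\theta$ are integral, so are the weights.

*Proof:* Add a return arc $(t,s)$ carrying $\varphi$, so that $z$ becomes a circulation. Let $L=\lfloor z/\theta\rfloor$ and $U=\lceil z/\theta\rceil$, coordinatewise. By flow integrality we can find an integral circulation $\chi$ with $L\le\chi\le U$. It is 0 or 1 on $E$. After discarding cycles in $G$, it gives a bundle with as many paths as its value on the return arc.

If $z/\theta$ is integral, give this bundle weight $\theta$ and stop. Otherwise consider the fractional coordinates $e$. Take $z(e)-\theta L(e)$ if $\chi(e)=U(e)$, and $\theta U(e)-z(e)$ if $\chi(e)=L(e)$. Let $\mu$ be the least of these numbers. Then $0<\mu<\theta$ and
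$$(\theta-\mu)L\le z-\mu\chi\le(\theta-\mu)U.$$
Give the bundle weight $\mu$ and continue with $z-\mu\chi$ and $\theta-\mu$.

Each step makes another coordinate of $z/\theta$ integral and leaves the integral coordinates unchanged. So there are at most $m+2$ steps. All numbers remain integer combinations of the original ones. ■

### B. A Compact Formulation

Let $\mathcal L$ be the following linear system in nonnegative variables $z_i(e)$, $\theta_i$ and $v_i$:
$$
\begin{aligned}
&z_i\text{ is an }s_i\text{–}t_i\text{ flow of value }v_i+\theta_i &&\forall i,\\
&z_i(e)\le\theta_i &&\forall i,\ \forall e,\\
&v_i\le k_1\theta_i &&\forall i\quad(\text{omitted if }k_1=\infty),\\
&\textstyle\sum_i z_i(e)\le c(e) &&\forall e.
\end{aligned}
$$

*Lemma 2:* A solution of $\mathcal L$ yields a grouped survivable flow with values $v_i$, groups of at most $k_1$ pairs, and $u\le\sum_i z_i$. Each group contains pairs of only one commodity. For rational solutions the conversion takes polynomial time.

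*Proof:* If $\theta_i=0$, then $v_i=0$. Otherwise apply Lemma 1 to $z_i$ and $\theta_i$. Each bundle has between 1 and $k_1+1$ paths.

In $\mathcal B_l$, choose one path as the secondary and pair it with each of the other paths, with weight $\mu_l$. These pairs form one group on each arc of the secondary, so they use at most $\mu_l$ on each arc of the bundle. The total value is $\sum_l\mu_l(|\mathcal B_l|-1)=v_i$. ■

### C. Cut Inequalities

An $s$–$t$ *cut* is an arc set meeting every $s$–$t$ path. Apply the max-flow min-cut theorem to the capacities $\min\{u(e),\theta\}$. It shows that a flow of value $\varphi$ with $z(e)\le\min\{u(e),\theta\}$ exists if and only if
$$|J|\,\theta+u(D\setminus J)\ \ge\ \varphi\qquad\text{for all cuts }D\text{ and all }J\subseteq D.\tag{1}$$

*Lemma 3:* Under either rule, every survivable flow and every $s_i$–$t_i$ cut $D$ satisfy
$$x_i(D)\ge v_i,\qquad y(D\setminus\{a\})\ge x_i(a)\ \text{ for all }a\in E,\qquad y(D)\ge v_i/k_1.$$

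*Proof:* Every primary of commodity $i$ meets $D$, which gives the first inequality.

The pairs of commodity $i$ whose primary contains $a$ have weight $x_i(a)$, and each of their secondaries meets $D\setminus\{a\}$. Those whose secondary contains a given arc $e$ have weight at most $y(e)$. Summing over $e\in D\setminus\{a\}$ gives the second inequality.

For finite $k_1$, the secondaries through $e$ have total weight at most $k_1y(e)$. Summing over $e\in D$ gives the third. ■

The arc $a$ need not belong to $D$. A heavily loaded arc anywhere in the network thus forces spare capacity across every cut.

### D. Switches

Fortune, Hopcroft and Wyllie [14] proved the following problem NP-complete. Given a digraph $H$ and distinct nodes $\alpha,\alpha',\beta,\beta'$, decide whether there are node-disjoint paths from $\alpha$ to $\alpha'$ and from $\beta$ to $\beta'$. After splitting every node into an arc, we may assume that $H$ is one of two kinds:

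- *positive:* there are two such node-disjoint paths;
- *negative:* there are not even two such arc-disjoint paths.

A *switch* is a copy of $H$ attached to a larger network by exactly four arcs. One enters at $\alpha$ and one at $\beta$; one leaves from $\alpha'$ and one from $\beta'$. No terminal lies inside a switch.

If $H$ is negative, two disjoint traversals of a switch must *cross*. That is, one goes from $\alpha$ to $\beta'$ and the other from $\beta$ to $\alpha'$. This also holds for two traversals made by the same path.

## IV. Survivable Maximum Flow with One Commodity

### A. The Algorithm

Figure 1 gives the algorithm for any number of commodities. It is used in Sections IV–VI.

> **Bundle Algorithm**
>
> 1. Optimize the objective of the problem over $\mathcal L$.
> 2. Decompose each flow $z_i$ into bundles (Lemma 1).
> 3. Protect each bundle by one of its own paths (Lemma 2).

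*Fig. 1. The Bundle Algorithm.*

### B. The Analysis

*Theorem 1:* Let $k=1$ and $k_1\ge2$. Consider a feasible survivable flow, under either rule, with value $v>0$ and use $u=x+y$. Put
$$\tau=\max\Big\{\max_e x(e),\ v/k_1\Big\}.$$
Then $\mathcal L$ has a solution with $z\le u$ and value $\max\{3v/4,\ v-\tau/2\}$. In particular, the Bundle Algorithm has ratio $4/3$ for one commodity.

*Proof:* Let $\sigma=\min\{\tau,v/2\}$ and $\theta=3\sigma/2$. We verify (1) for $\varphi=v+\sigma$, using Lemma 3. Let $j=|J|$.

- If $j=0$, then $u(D)=x(D)+y(D)\ge v+\tau\ge\varphi$.
- If $J=\{a\}$, then $u(D\setminus J)\ge(v-x(a))+x(a)=v$, and $\theta+v\ge\varphi$.
- If $j\ge2$ and $\sigma=v/2$, then $j\theta\ge3\sigma=\varphi$.
- If $j\ge2$ and $\sigma=\tau$, then $u(D\setminus J)\ge v-j\sigma$. The left side of (1) is therefore at least $v+j\sigma/2\ge\varphi$.

Hence there is a flow $z\le\min\{u,\theta\}$ of value $v+\sigma=(v-\sigma/2)+\theta$. If $k_1$ is finite, then $\sigma\ge v/k_1$, so $k_1\theta\ge v$ and the group constraint holds. We have a solution of $\mathcal L$ with value $v-\sigma/2$, as claimed. ■

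With no limit on group size, restricting attention to bundles thus loses at most half the primary load of the busiest arc. It also never loses more than a quarter of the value. The example of Section II-B attains both bounds: its bundles have at most two paths, so they carry at most $3/2$.

### C. Running Time

The system $\mathcal L$ has polynomial size, and the output has at most $m(m+2)$ pairs per commodity. The algorithm therefore runs in polynomial time, also when $k$ is part of the input. For $k=1$ and $k_1=\infty$, Step 1 is the problem solved combinatorially in [9].

### D. The Lower Bound

We define a network $G_f$ for each $f\ge1$. This section uses $f=1$, and Section VII uses the general case.

The network has nodes $s,t,o,o',b_0,\dots,b_f$ and switches $H_1,\dots,H_f$. Its arcs outside the switches are
$$
\begin{aligned}
&d_0=(s,o),\\
&d_j=(s,\alpha_j),\quad(\alpha_j',o),\quad(o,\beta_j),\quad h_j=(\beta_j',o') &&(1\le j\le f),\\
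&g_i=(o,b_i),\quad(o',b_i),\quad e_i=(b_i,t) &&(0\le i\le f).
\end{aligned}
$$
The $2f+1$ arcs $g_i$ and $h_j$ are the *bottleneck arcs*. They form an $s$–$t$ cut, and each has capacity 1.

If $H$ is positive, fix its two node-disjoint paths in each switch and define the following paths.

- $A_0$ is the arc $d_0$. For $j\ge1$, $A_j$ runs from $s$ through $H_j$, from $\alpha_j$ to $\alpha'_j$, and ends at $o$.
- $S_j$ runs from $o$ through $H_j$, from $\beta_j$ to $\beta'_j$, and ends with $h_j$.
- $X_i$ consists of $(o',b_i)$ and $e_i$.

These paths and the arcs $g_i$ are pairwise disjoint.

*Lemma 4:* Let $H$ be negative. Every bottleneck arc $a$ has a set $F_a$ of $f$ arcs with the following property. In any bundle of $f+1$ paths of $G_f$, if one path contains $a$, then all the others meet $F_a$.

*Proof:* The paths of the bundle start with the $f+1$ different arcs $d_i$ and end with the $f+1$ different arcs $e_i$. A path containing $g_i$ ends with $e_i$, so take $F_{g_i}=\{e_l:l\ne i\}$.

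Suppose the bundle uses $h_j$. The path starting with $d_j$ enters $H_j$ at $\alpha_j$. If that traversal ended at $\alpha'_j$, then $h_j$ would be reached by a disjoint traversal from $\beta_j$ to $\beta_j'$. This is impossible, so the path containing $h_j$ starts with $d_j$. Take $F_{h_j}=\{d_l:l\ne j\}$. ■

*Theorem 2:* Fix an integer $n\ge2$. For one commodity and capacities in $\{1,2\}$, it is NP-hard to distinguish the following cases.

(a) There is a feasible grouped flow of value $n$, consisting of $n$ pairs of weight 1 with pairwise disjoint primaries.

(b) Every feasible pooled flow has value at most $n-\frac12$.

*Proof:* Take $G_1$ with capacity 2 on all arcs other than the bottleneck arcs. Add $n-2$ *direct arcs* from $s$ to $t$, each of capacity 1.

Suppose $H$ is positive. Use the pairs
$$(A_0g_0e_0,\ A_1S_1X_1)\qquad\text{and}\qquad(A_1g_1e_1,\ A_0S_1X_0).$$
Also use each direct arc as a primary, with secondary $A_0S_1X_0$. The primaries are pairwise disjoint, so one group per arc suffices and $x,y\le1$. The arcs $g_0,g_1$ carry no secondary, and $h_1$ carries no primary. Hence (a) holds.

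Suppose $H$ is negative, and take a feasible pooled flow. Divide its weight into three parts:

- $W_1$, for pairs with both paths in $G_1$;
- $W_2$, for pairs with the primary in $G_1$ and a direct secondary;
- $W_3$, for pairs with a direct primary.

Let $a$ be a bottleneck arc. By Lemma 4, all pairs of the first kind whose secondary contains $a$ have the single arc of $F_a$ on their primary. So $y(a)$ is at least their total weight. Summing $x(a)+y(a)$ over the three bottleneck arcs gives
$$2W_1+W_2\le u(\{g_0,g_1,h_1\})\le3.\tag{2}$$

One of $d_0,d_1$ carries primaries of the second kind of weight at least $W_2/2$. Its failure moves that weight to the direct arcs, so $W_3+W_2/2\le n-2$. Adding half of (2) gives $W_1+W_2+W_3\le n-\frac12$. ■

For $n=2$ the gap is $4/3$, and groups of two pairs suffice in case (a). For larger $n$, the theorem shows that the guarantee $v-\tau/2$ is also optimal at $\tau=v/n$, unless P = NP.

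## V. Survivable Maximum Flow with Several Commodities

### A. The Analysis

*Theorem 3:* Consider a feasible survivable flow, under either rule, with values $v_i$ and use $u$. Let $r$ be any of the following: $k$, if $k\ge2$; $k_1$, if it is finite; or $m$. Then $\mathcal L$ has a solution with values $v_i/r$ and $\sum_i z_i\le u$.

*Proof:* Put $\theta_i=v_i/r$. It suffices to find flows $z_i\le\theta_i$ of value $2\theta_i$ whose sum is at most $u$.

Let $r=k_1$ or $r=m$. The secondaries through an arc $e$ have total weight at most $r\,y(e)$. For $r=m$, this follows by summing over the $m$ possible failures. So we may send $w(P)/r$ along both paths of every pair $P$. The two paths are disjoint, which gives $z_i\le\theta_i$.

Let $r=k\ge2$. Give commodity $i$ the capacities $u_i=x_i+y/k$, and check (1) with $\varphi=2\theta_i$. If $J=\emptyset$, then $u_i(D)\ge v_i\ge2\theta_i$. If $J=\{a\}$, then Lemma 3 and $x_i(a)\le v_i$ give
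$$u_i(D\setminus J)\ge v_i-x_i(a)+x_i(a)/k\ge v_i/k=\theta_i.$$
If $|J|\ge2$, condition (1) is immediate. ■

These solutions use no sharing. The next theorem shows that, for $k\ge2$, this is already optimal in the worst case.

### B. The Lower Bound

*Theorem 4:* Fix $k\ge2$. For $k$ commodities and unit capacities, it is NP-hard to distinguish the following cases.

(a) There is a feasible grouped flow with $v_i=1$ for all $i$ and groups of at most $k$ pairs.

(b) Every feasible pooled flow has $\sum_i v_i\le1$.

*Proof:* Take distinct terminals $s_i,t_i$, two nodes $o,o'$, and switches $H_1,\dots,H_k$. For each $i$ add the arcs
$$(s_i,\alpha_i),\quad(\alpha_i',t_i),\quad(s_i,o),\quad(o',t_i).$$
Chain the switches by the arcs $g=(o,\beta_1)$, $(\beta'_i,\beta_{i+1})$ for $i<k$, and $g'=(\beta'_k,o')$.

Suppose $H$ is positive. The primary of commodity $i$ passes through $H_i$ from $\alpha_i$ to $\alpha_i'$. Its secondary goes to $o$, passes through every switch from $\beta$ to $\beta'$, and reaches $t_i$ from $o'$. The primaries are disjoint from one another and from all secondaries. One group per arc gives (a).

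Suppose $H$ is negative, and consider any pair of commodity $i$. One of its paths starts with $(s_i,o)$ and $g$. This path cannot leave a switch $H_l$ with $l\ne i$ at $\alpha'_l$, because no arc leaves $t_l$. It therefore enters $H_i$ at $\beta_i$. The other path enters $H_i$ at $\alpha_i$. The two traversals cross, so the first path ends with $(\alpha'_i,t_i)$ and the second must use $g'$.

Thus every pair has $g$ on one path and $g'$ on the other. Let $W$ and $W'$ be the total weights of the pairs whose primary contains $g$ and $g'$, respectively. Then $x(g)=W$, and the failure of $g'$ shows that $y(g)\ge W'$. Hence $\sum_i v_i=W+W'\le c(g)=1$. ■

## VI. Concurrent and Minimum Cost Survivable Flow

Theorems 1 and 3 preserve a fixed fraction of every commodity and increase the use of no arc. They therefore apply to all three objectives.

*Theorem 5:* Fix $k\ge1$ and $k_1\in\{1,2,\dots,\infty\}$, and let
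$$\rho=\min\{k_1,\ \max\{k,\ 4/3\}\}.$$
The Bundle Algorithm has ratio $\rho$ for SMMF, SMCF and MC-SMCF over all paths in directed networks. Unless P = NP, no polynomial-time algorithm has a smaller ratio for any of the three. For $k_1=\infty$, both statements also hold under the pooled rule.

*Proof:* For SMCF, add the constraints $v_i\ge\lambda d(i)$ to $\mathcal L$. For MC-SMCF, also add $\sum_e\ell(e)\sum_i z_i(e)\le B$. By Theorems 1 and 3, any feasible flow gives a solution of $\mathcal L$ with values at least $v_i/\rho$ and $\sum_i z_i\le u$. The optimum in Step 1 is therefore at least $\mathrm{OPT}/\rho$, and Lemma 2 converts it without loss.

For the lower bound we may assume $k_1\ge2$. If $k=1$, use Theorem 2 with $n=2$ and demand 2. If $k\ge2$, use Theorem 4 with $\min\{k,k_1\}$ commodities and unit demands. For MC-SMCF take unit costs and $B=c(E)$. An algorithm with ratio below $\rho$ would distinguish (a) from (b). ■

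*Corollary 1:* If $k$ is part of the input and $k_1=\infty$, the three problems can be approximated with ratio $m$. For every fixed $0<\varepsilon<1$, achieving ratio $m^{1-\varepsilon}$ is NP-hard.

*Proof:* The upper bound follows from Theorem 3. For the lower bound, put $M=|E(H)|+6$ and use the construction of Theorem 4 with $k=M^{\lceil1/\varepsilon\rceil}$. It has $m\le kM\le k^{1+\varepsilon}$ arcs, so $m^{1-\varepsilon}<k$. ■

*Corollary 2:* Suppose $k_1\ge2$ and each group must consist of pairs of one commodity. Unless P = NP, the best polynomial-time ratio for each of the three problems is $4/3$, for any number of commodities.

*Proof:* The spare capacity now splits as $y=\sum_i y_i$. Apply Theorem 1 to each $x_i+y_i$, and then apply Lemma 2. The lower bound is Theorem 2. ■

The same constant governs uncapacitated design. Let $C_r$ be the minimum cost of $r$ disjoint $s$–$t$ paths. The authors of [12] find the cheapest reservation on disjoint paths, whose cost per unit of demand is $\min_{r\ge2}C_r/(r-1)$.

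*Corollary 3:* For one commodity, no capacities and $k_1=\infty$, this reservation costs at most $4/3$ times as much as any survivable flow of the same value. Achieving a smaller ratio is NP-hard.

*Proof:* Theorem 1 and Lemma 2 replace any survivable flow by bundles of no greater total cost and at least $3/4$ of its value. One of these bundles has a cost per unit of value no greater than that of the whole collection.

For hardness, take $G_1$ with cost 1 on the bottleneck arcs and cost 0 elsewhere. If $H$ is positive, value 2 can be had at cost 3. If $H$ is negative, the first inequality in (2) shows that it costs at least 4. ■

## VII. Multiple Failures

Consider one commodity and up to $f\ge1$ simultaneous arc failures. Pairs are replaced by *routes*, each consisting of a primary and $f$ secondaries, all pairwise disjoint.

When a set $F$ of at most $f$ arcs fails, every route whose primary meets $F$ moves its weight to its surviving secondaries. The split may depend arbitrarily on $F$. The spare capacity $y(e)$ is the largest weight moved onto $e$ by any such $F$, and feasibility again means $u=x+y\le c$. For $f=1$ this is the pooled rule.

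A flow of value $v$ is *balanced* if $x(e)\le v/(f+1)$ for every arc $e$. Put
$$\rho_f=\frac{(f+1)^2}{2f+1},\qquad\text{so that}\qquad1-\frac1{\rho_f}=\frac{f^2}{(f+1)^2}.$$

### A. The Algorithm

Let $\mathcal L_f$ be the following linear program. Maximize $v$ subject to $0\le\theta\le v$, where $z$ is an $s$–$t$ flow of value $v+f\theta$ with $z(e)\le\min\{c(e),\theta\}$. The algorithm solves $\mathcal L_f$ and applies the next lemma.

*Lemma 5:* A rational solution of $\mathcal L_f$ can be converted in polynomial time into a feasible balanced flow of value $v$.

*Proof:* We may assume $v>0$, so that $\theta>0$. By Lemma 1, $z$ decomposes into bundles of at least $f+1$ paths.

Consider a bundle with $r$ paths and weight $\mu$. Choose $f$ of its paths as the secondaries for each of the other $r-f$, and give each route weight $\mu$. Split moved traffic evenly over the surviving secondaries. If a failure hits $a$ primaries, at least $a$ secondaries survive. So the use is at most $\mu$ on each arc of the bundle.

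Average this assignment over the $r$ cyclic shifts of the paths. The use remains at most $\mu$, and the value is $\mu(r-f)$. Each path now carries a fraction $1/r\le1/(f+1)$ of that value as primary load. Summing over the bundles gives a feasible balanced flow of value $(v+f\theta)-f\theta=v$. ■

### B. The Analysis

*Lemma 6:* Suppose a feasible flow has value $v$. If it is balanced, the optimum of $\mathcal L_f$ is at least $v/\rho_f$. If $f\ge2$, the optimum is at least $v/f$, whether or not the flow is balanced.

*Proof:* Scale so that $v=1$. Let the target be $\gamma=1/\rho_f$ for the first claim and $\gamma=1/f$ for the second, and put $\eta=1-\gamma$. Since $f\ge\rho_f$ for $f\ge2$, in both cases
$$\eta\ge f^2/(f+1)^2.\tag{3}$$

For an arc set $F$, let $\omega(F)$ be the weight of the routes whose primary meets $F$. Let $D$ be a cut and $J\subseteq D$. Primaries that avoid $J$ meet $D\setminus J$, so
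$$x(D\setminus J)\ge1-\omega(J).\tag{4}$$
If $J\subseteq F$ and $|F|\le f$, the traffic moved by the failure of $F$ also crosses $D\setminus J$. For such $F$,
$$u(D\setminus J)\ge1+\omega(F)-\omega(J).\tag{5}$$

Define
$$\theta=\max_{K\subseteq E,\ |K|>f}\ \frac{\omega(K)-\eta}{|K|-f}.$$
Taking $K=E$ shows that $\theta>0$, and $\omega\le1$ shows that $\theta\le\gamma$. It remains to verify (1) with $\varphi=\gamma+f\theta$. Writing $j=|J|$, we must show that
$$u(D\setminus J)\ge\gamma+(f-j)\theta.\tag{6}$$

If $j>f$, this follows from (4) and the definition of $\theta$. If $j=f$, it follows from (5) with $F=J$. The same choice of $F$ settles $1\le j<f$ in the second claim, because there $\gamma+(f-j)\theta\le f\gamma=1$.

In the remaining cases $j<f$, and either $j=0$ or the flow is balanced. Hence $\omega(J)\le j/(f+1)$.

Let $K$ attain the maximum defining $\theta$, and put $n=|K|$. The routes whose primary meets $K$ but avoids $J$ have weight at least $\omega(K)-\omega(J)$. A uniformly random $(f-j)$-subset $R$ of $K$ meets each such primary with probability at least $(f-j)/n$. Applying (5) to $F=J\cup R$ for the best $R$ gives
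$$u(D\setminus J)\ge1+\frac{f-j}{n}\big(\omega(K)-\omega(J)\big).$$
Substitute $\theta=(\omega(K)-\eta)/(n-f)$ into (6) and rearrange. It then suffices to prove
$$\eta\ \ge\ \frac{f-j}{n-j}\left(\frac fn\,\omega(K)+\Big(1-\frac fn\Big)\omega(J)\right).\tag{7}$$

Bound $\omega(K)$ by 1 and $\omega(J)$ by $j/(f+1)$. Both factors on the right are then decreasing in $n$, so we may take $n=f+1$. The right side of (7) is therefore at most
$$\frac{(f-j)\big(f(f+1)+j\big)}{(f+1-j)(f+1)^2}
=\frac{f^2(f+1-j)-j^2}{(f+1-j)(f+1)^2}
\le\frac{f^2}{(f+1)^2}.$$
By (3), this proves (7). ■

### C. The Lower Bound

*Lemma 7:* In $G_f$, give capacity $2(f+1)$ to all arcs other than the bottleneck arcs. If $H$ is positive, there is a feasible balanced flow of value $f+1$. If $H$ is negative, every feasible flow has value at most $(2f+1)/(f+1)$.

*Proof:* Let $H$ be negative and let $a$ be a bottleneck arc. By Lemma 4, the failure of $F_a$ moves onto $a$ the entire weight of every route with $a$ on a secondary. So $u(a)$ is at least the weight of all routes using $a$. Each route uses at least $f+1$ bottleneck arcs, which gives $(f+1)v\le2f+1$.

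Let $H$ be positive. For each $i\in\{0,\dots,f\}$ and each bijection $\pi:\{1,\dots,f\}\to\{0,\dots,f\}\setminus\{i\}$, take a route of weight $1/f!$ with
$$\text{primary }A_ig_ie_i\qquad\text{and secondaries }A_{\pi(j)}S_jX_{\pi(j)}\quad(1\le j\le f).$$
The value is $f+1$ and $x\le1$, so the flow is balanced. No secondary uses an arc $g_i$, and $y\le f+1$ everywhere. Only the arcs $h_j$, which carry no primary, remain to be checked.

Let $F$ fail. Let $I$ be the set of indices $l$ for which $F$ meets $A_l$, $g_l$ or $X_l$. Let $T$ be the set of indices $j$ for which $F$ meets $S_j$. Then $|I|+|T|\le f$.

A route $(i,\pi)$ whose primary is hit has $i\in I$. Split its weight evenly over the secondaries with $j\notin T$ and $\pi(j)\notin I$. They survive, and there are at least $f-|T|-(|I|-1)\ge1$ of them.

The total weight moved is at most $|I|$. Since $\pi$ ranges over all bijections, the arcs $h_j$ with $j\notin T$ receive equal amounts. There are $f-|T|\ge|I|$ such arcs, so each receives at most 1. ■

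*Theorem 6:* Fix $f\ge1$ and consider one commodity in a directed network.

(a) The maximum value of a feasible balanced flow can be approximated in polynomial time with ratio $\rho_f$. Achieving a smaller ratio is NP-hard.

(b) Without the balance requirement, and for $f\ge2$, ratio $f$ can be achieved in polynomial time. Achieving a ratio below $\rho_f$ is NP-hard.

*Proof:* Lemmas 5 and 6 give the upper bounds. Lemma 7 gives a gap of $\rho_f$ for both problems. ■

## VIII. Integrality

We return to one failure. A survivable flow is *integral* if all its weights are integers.

*Theorem 7:* Let $k=1$ and $k_1=\infty$, and let the capacities be integers. An integral feasible grouped flow of value at least $\lfloor\frac34\mathrm{OPT}\rfloor$ can be found in polynomial time, where OPT is the fractional pooled optimum. Under either rule, the integral problem can be approximated with ratio 2, and achieving a smaller ratio is NP-hard.

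*Proof:* Let $(z,\theta,v)$ be optimal for $\mathcal L$. By Theorem 1, $v\ge\frac34\mathrm{OPT}$. By (1),
$$c(D\setminus J)\ge v+(1-|J|)\theta$$
for all cuts $D$ and all $J\subseteq D$.

These inequalities remain true with $\lfloor v\rfloor$ and $\lceil\theta\rceil$ in place of $v$ and $\theta$. For $J\ne\emptyset$ the right side does not increase. For $J=\emptyset$, the number $c(D)-\lfloor v\rfloor$ is an integer that is at least $\theta$.

So there is an integral flow of value $\lfloor v\rfloor+\lceil\theta\rceil$ bounded by $\min\{c,\lceil\theta\rceil\}$. Lemmas 1 and 2 turn it into an integral survivable flow of value $\lfloor v\rfloor$.

Let $N$ be the integral optimum. If $N\ge2$, then $\lfloor3N/4\rfloor\ge N/2$. If $N=1$, its single pair gives a solution of $\mathcal L$ with $v=\theta=1$. Hence the ratio is 2. By Theorem 2 with $n=2$, it is NP-hard to distinguish $N\ge2$ from $N\le1$. ■

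## IX. Conclusions

We determined the loss incurred by choosing path pairs and sharing groups in polynomial time, for single arc failures in directed networks. Unless P = NP, it is $4/3$ for one commodity and $k$ for $k\ge2$ commodities. The simplest protection schemes attain these bounds: 1:N protection in the first case and dedicated protection in the second. For balanced single-commodity flows under $f$ failures, the exact ratio is $(f+1)^2/(2f+1)$.

Two cases remain open. For $f\ge2$ without the balance requirement, our bounds differ by a factor of less than 2. Our lower bounds also rely on the two disjoint paths problem in general digraphs, so they do not cover undirected or acyclic networks.
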